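\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\f}{\boldsymbol f}
\newcommand{\x}{\boldsymbol x}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\imse}{\text{\textsc{imse}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}. }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\large\textbf{THE VALUE OF REPLICATION IN MODEL-ROBUST DESIGNS FOR QUANTILE REGRESSION}}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract \ } We determine how well an approximately linear quantile function can be estimated under unknown heteroscedasticity, when both the design and the estimate may be chosen freely. Suppose that the model error has $L_2$-norm at most $\rho$, that the conditional density at the quantile lies in $[a,b]$, and that no design point is used more than $k$ times. When $\rho$ is small but bias dominates variance, the minimax integrated mean squared error is asymptotic to $\rho^2\coth^2(k\alpha)$, where $\cosh\alpha=(b+a)/(b-a)$. For model errors of arbitrary size we characterize the best multiple of $\rho^2$ and find its order in $k$. We also show that equal replication is then suboptimal by a power of the sample size.

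\section{Introduction}

Box and Draper (1959) argued that the bias due to a slightly wrong response model should weigh heavily in the choice of a design. Huber (1975) expressed this as a minimax problem over an $L_2$-neighbourhood of the fitted model, and Wiens (1992) extended the theory to multiple regression. For the regression quantiles of Koenker and Bassett (1978), optimal designs were obtained by Dette and Trampisch (2012) and model-robust designs by Kong and Wiens (2015). The latter authors found that bias is minimized by design weights proportional to the scale function, when this is known. Against a family of unknown scale functions their minimax designs are uniform on a support which is as large as possible. Their practical advice is to replace replicates by clusters of distinct points.

These conclusions concern one estimate and a one-parameter family of scale functions, and the limit in the sample size $n$ is taken before the maximum. Kong and Wiens note that an implemented design can have unbounded maximum loss, and suggest randomization as a remedy. This has since been developed for least squares by Waite and Woods (2022) and Wiens (2024). Hu and Wiens (2026) treat designs for M-estimates. In this work too the method of estimation is fixed in advance.

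When the target is a conditional \textit{mean}, a random design with suitable weights removes the bias in the fitted coefficients. The loss then exceeds the unavoidable approximation error by only $O(1/n)$, and no replicates are needed (Derezi\'nski, Clarkson, Mahoney and Warmuth 2019, Azriel 2021). Quantile regression, however, weights the model error by the conditional density (Angrist, Chernozhukov and Fern\'andez-Val 2006), which the experimenter neither knows nor controls. Its approximation error is known to be at most a multiple of the best possible one (Belloni, Chernozhukov, Chetverikov and Fern\'andez-Val 2019). We ask what multiple is unavoidable, and which designs and estimates attain it.

The answer is governed by the number of replicates. After formulating the problem in \S2, we give the main result in \S3. With at most $k$ replicates and a small model error, the best multiple is exactly $\coth^2(k\alpha)$, whatever the regressors and the quantile level. The lower bound covers all sequential, randomized designs and all estimates. For $k=1$ it is attained by a uniform random design and ordinary quantile regression; for larger $k$ we construct an estimate which attains it. In \S4 we allow model errors of any size. We identify the best multiple for every compact class of response distributions, and show that its excess over one is of exact order $k^{-2}$ for Lipschitz densities. In \S5 the number of replicates is unrestricted. For Lipschitz densities, the best excess loss among designs uniform on their support is then of order $(n\log n)^{-2/3}$, whereas unequal replication achieves $1/n$.

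Several of our tools are borrowed. The upper bound for $k=1$ is in essence the Kantorovich inequality, applied to the weights of Angrist \textit{et al}. The polynomial in \S3 is that of the Chebyshev method for linear equations (Golub and Varga 1961). Wu and Yang (2019) combine it with moment matching to estimate the size of a support, and Davezies, D'Haultf{\oe}uille and Laage (2021) use Chebyshev approximation to bound average effects in short logit panels. Regression on the sample quantiles of replicates goes back to Chamberlain (1994), and losses involving several responses at one point are studied by Frongillo, Mehta, Morgan and Waggoner (2018). In \S5 we adapt the multilevel method (Giles 2008; for quantiles, Blanchet, Glynn and Pei 2019) and lower bounds of the type given by Vinayak, Kong, Valiant and Kakade (2019). The closest analogue of that section is Liu (2027), who finds a gap between equal and unequal replication in estimating a distribution of means. All proofs are in the Appendix.

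\section{Approximate quantile regression models and replicated designs}

Let $\chi$ be a compact Euclidean design space of positive volume. Let $\mu$ be the uniform probability measure on $\chi$, and $\|\cdot\|$ the norm of $L_2(\mu)$. The $p$ regressors $\f(\x)$ are bounded and their span contains the constants. Without loss of generality $\int\f\f'\,d\mu=\boldsymbol I$.

Fix $\tau\in(0,1)$ and write $q(G)$ for the $\tau$-quantile of a distribution $G$. Given a class $\cG$ of distributions with $|q(G)|\le B$, a \textit{state} is a measurable family $\{G_{\x}\}\subset\cG$. Each observation at $\x$ is a fresh draw from $G_{\x}$. The quantile function is
\[
q(\x)=q(G_{\x})=\f'(\x)\bth+\delta(\x),\qquad \bth=\int\f q\,d\mu ,
\]
so that $\int\f\delta\,d\mu=\boldsymbol 0$ and $|\bth|\le B$. As in Huber's neighbourhood, no smoothness in $\x$ is assumed.

A \textit{strategy} makes at most $n$ observations and returns a function $\hat q$. Each design point may depend on the earlier data and on external randomization. A \textit{$k$-strategy} uses no point more than $k$ times. The loss is
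\[
\imse=E\|\hat q-q\|^2 .
\]
We do not require that $\hat q=\f'\hat{\bth}$, but all of our estimates have this form. For them $\imse=\|\delta\|^2+E|\hat{\bth}-\bth|^2$.

The lower bounds compare two populations of response distributions. For a probability measure $\pi$ on $\cG$, let $m(\pi)$ and $s(\pi)$ be the mean and standard deviation of $q(G)$. Let
\[
M_k(\pi)=\int G^{\otimes k}\,\pi(dG)
\]
be the joint law of $k$ replicates from a randomly chosen $G$.

\begin{lemma}\label{lem:two}
Consider a $k$-strategy using at most $N$ distinct points, and probability measures $\pi_0,\pi_1$ on $\cG$. Let $v\in[0,1]$ be the total variation distance between $M_k(\pi_0)^{\otimes N}$ and $M_k(\pi_1)^{\otimes N}$. There are $r_0,r_1\ge0$ with
\[
r_0+r_1\ge\sqrt{1-v}\;|m(\pi_0)-m(\pi_1)|
\]
such that, for $j=0,1$ and every $\zeta>0$, some state has
\[
\|\delta\|^2\le s^2(\pi_j)+\zeta\quad\text{and}\quad \imse\ge s^2(\pi_j)+r_j^2-\zeta .
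\]
This state is a step function of $\x$ with values in the support of $\pi_j$.
\end{lemma}

\section{Bias minimizing strategies}

For $0<a<b$, let $\cH$ be the class of distributions on the real line having a density $g$ with
\[
|g(y)-g(y')|\le L|y-y'|,\qquad |q(G)|\le B,\qquad a\le g(q(G))\le b .
\]
Conditions of this kind are standard in quantile regression (Koenker 2005, Chapter 4). In the model $Y=q(\x)+\sigma(\x)\varepsilon$ of Kong and Wiens, the density at the quantile is $g_\varepsilon(0)/\sigma(\x)$. Thus $b/a$ bounds the ratio of the largest scale to the smallest. Define
\[
\mathcal R_{n,k}(\rho)=\inf_{k\text{-strategies}}\ \sup\{\imse:\ \text{states in }\cH\text{ with }\|\delta\|\le\rho\}.
\]

\subsection{Design and estimate}

Let $T_k$ be the Chebyshev polynomial of degree $k$, and define $\alpha>0$ by $\cosh\alpha=(b+a)/(b-a)$. Put $\epsilon_k=1/\cosh(k\alpha)$. The identity
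\begin{equation}
1-\lambda P(\lambda)=\epsilon_k\,T_k\!\left(\frac{a+b-2\lambda}{b-a}\right)\label{P}
\end{equation}
defines a polynomial $P(\lambda)=\sum_{j=0}^{k-1}p_j\lambda^j$. On $[a,b]$ it approximates $1/\lambda$ with relative error at most $\epsilon_k$.

Draw $N=\lfloor n/k\rfloor$ points $\x_i$ independently from $\mu$, and observe $Y_{i1},\dots,Y_{ik}$ at each. With $\psi_\tau(r)=\tau-I(r<0)$ and a bandwidth $h>0$, set
\begin{align*}
W_i(u)&=\sum_{j=0}^{k-1}p_j\prod_{l=2}^{j+1}\frac{I(|Y_{il}-u|\le h)}{2h},\\
\bPsi_n(\bt)&=\frac1N\sum_{i=1}^N\f(\x_i)\,\psi_\tau\bigl(Y_{i1}-\f'(\x_i)\bt\bigr)\,W_i\bigl(\f'(\x_i)\bt\bigr).
\end{align*}
One response at each point supplies the usual quantile score. The other $k-1$ supply a weight whose expectation nearly cancels the unknown density.

Let $\bt_0$ be the ordinary quantile regression estimate from the pairs $(\x_i,Y_{i1})$, that is, a minimizer over $|\bt|\le B$ of $\sum_i r_i\psi_\tau(r_i)$ with $r_i=Y_{i1}-\f'(\x_i)\bt$. For $k=1$ take $\hat{\bth}=\bt_0$. For $k\ge2$ take $\hat{\bth}=\bt_n$, where
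\begin{equation}
\bt_{j+1}=\text{the projection of }\bt_j+\bPsi_n(\bt_j)\text{ on }\{|\bt|\le B\}.\label{iter}
\end{equation}

\subsection{The minimax loss}

\begin{theorem}\label{thm:cheb}
Let $L$ exceed a constant $L_0(a,b,\tau)$, and let $k\ge1$ and $\zeta>0$. There are positive constants $\rho_0$, $h$ and $C$ such that the following hold for all $n\ge k$.

(i) If $\rho\le\rho_0$ then $\mathcal R_{n,k}(\rho)\ge\{\coth^2(k\alpha)-\zeta\}\rho^2$.

(ii) At every state in $\cH$ with $\|\delta\|\le\rho_0$, the strategy of \S3.1 has
\[
\imse\le\{\coth^2(k\alpha)+\zeta\}\|\delta\|^2+C/n .
\]
Consequently, if $\rho_n\to0$ and $n\rho_n^2\to\infty$, then
\begin{equation}
\mathcal R_{n,k}(\rho_n)/\rho_n^2\longrightarrow\coth^2(k\alpha).\label{law}
\end{equation}
\end{theorem}

In the scaling $\rho=\eta/\sqrt n$ of Kong and Wiens, the lower and upper limits of $n\mathcal R_{n,k}/\eta^2$ are at least $\coth^2(k\alpha)$ for every $\eta$, and both tend to this value as $\eta\to\infty$. This is the all-bias regime of Box and Draper. Since $\coth^2=1+1/\sinh^2$, the minimax root mean squared error of the coefficients in this regime is $\rho/\sinh(k\alpha)$. It decreases geometrically in the number of replicates.

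The least favourable states in Theorem \ref{thm:cheb} let the shape of the error distribution vary with $\x$. For unreplicated designs this is not needed.

\begin{proposition}\label{prop:ls}
Let $L$ be sufficiently large. Consider only the states in $\cH$ of the form $Y=q(\x)+\sigma(\x)\varepsilon$, with $\|\delta\|\le\eta/\sqrt n$ and i.i.d.\ errors having an unknown, smooth, positive density. For every $\eta>0$ and every sequence of $1$-strategies,
\[
\liminf_{n\to\infty}\ n\sup\imse\ \ge\ \eta^2\,\frac{(a+b)^2}{4ab}.
\]
\end{proposition}

\noindent\textbf{Example 3.1}. For $k=1$ the limit in (\ref{law}) is the Kantorovich constant $(a+b)^2/(4ab)$. No clustering, jittering, weighting or sequential learning of the scale function improves, in the all-bias regime, on a uniform random design with ordinary quantile regression. Duplicates do improve on it, through the weight
\[
W_i(u)=\frac{8}{a^2+6ab+b^2}\left\{a+b-\frac{I(|Y_{i2}-u|\le h)}{2h}\right\}.
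\]

\noindent\textbf{Example 3.2}. The growth chart study of Kong and Wiens uses scale functions proportional to $1/(1+x)$ and $.2+x$ on $[0,18]$. These vary by factors of 19 and 91. Table 1 gives the cost of protection against all states with such a range.

\begin{center}
\begin{tabular}{cccccc}
\multicolumn{6}{c}{Table 1. Values of $\coth^2(k\alpha)$}\\\hline
$b/a$ & $k=1$ & $k=2$ & $k=3$ & $k=5$ & $k=10$\\\hline
4 & 1.56 & 1.05 & 1.01 & 1.00 & 1.00\\
19 & 5.26 & 1.86 & 1.27 & 1.04 & 1.00\\
91 & 23.25 & 6.32 & 3.20 & 1.63 & 1.06\\\hline\hline
\end{tabular}
\end{center}

\section{Model errors of arbitrary size}

We now drop the bound on $\|\delta\|$. Let $\mathcal C_k(\cG)$ be the infimum of those $C\ge1$ for which some sequence of $k$-strategies satisfies
\[
\imse\le C\|\delta\|^2+o(1)\quad\text{as }n\to\infty,\text{ uniformly over all states in }\cG .
\]
Let $\gamma_k(\cG)$ be the least $\gamma$ such that
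\begin{equation}
|m(\pi)-m(\pi')|\le\gamma\{s(\pi)+s(\pi')\}\quad\text{whenever }M_k(\pi)=M_k(\pi').\label{gamma}
\end{equation}
Each is infinite if no such constant exists. The next result shows that Lemma \ref{lem:two} loses nothing.

\begin{theorem}\label{thm:general}
Let $\cG$ be any weakly compact class of distributions with unique $\tau$-quantiles. Then, whatever the regressors,
\[
\mathcal C_k(\cG)=1+\gamma_k^2(\cG).
\]
When finite, this value is attained by stratified random designs and estimates of the form $\f'\hat{\bth}$.
\end{theorem}

For $0<a<1<b$, $L>0$ and $0<\beta\le1$, let $\cG_\beta$ consist of the distributions on $[0,1]$ whose densities satisfy $a\le g\le b$ and $|g(y)-g(y')|\le L|y-y'|^\beta$. Let $\cG_0$ be the class defined by $a\le g\le b$ alone. These classes are weakly compact. Below, $\asymp$ denotes equality up to factors depending on neither $k$ nor $n$.

\begin{theorem}\label{thm:order}
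For $0\le\beta\le1$ we have $\mathcal C_k(\cG_\beta)-1\asymp k^{-2\beta}$. Moreover $\mathcal C_1(\cG_\beta)\le(a+b)^2/(4ab)$, with equality if $\beta=0$ or $L$ is sufficiently large.
\end{theorem}

Thus no fixed number of replicates removes the bias. The geometric gain of \S3 becomes polynomial when protection is sought against model errors of all sizes at once. Without smoothness of the density, the best multiple stays away from one for all $k$.

\section{Equal and unequal replication}

Finally we let the number of replicates grow with $n$. The \textit{excess loss} of a strategy is the supremum of $\imse-\|\delta\|^2$ over all states in $\cG_\beta$. We call a strategy \textit{uniform on its support} if, for non-random $N$ and $k$ with $Nk\le n$, it makes $k$ observations at each of $N$ distinct points. The points may still be chosen sequentially, and the estimate is arbitrary.

\begin{theorem}\label{thm:equal}
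Let $0<\beta\le1$ and $n\ge2$.

(i) Every $k$-strategy has excess loss at least $c\,(k\log n)^{-(1+\beta)}$, where $c>0$ depends on neither $k$ nor $n$.

(ii) Among strategies uniform on their support, the least excess loss is $\asymp(n\log n)^{-(1+\beta)/(2+\beta)}$.

(iii) Among all strategies, the least excess loss is $\asymp 1/n$.
\end{theorem}

The design attaining (iii) is not sequential. For $l=0,1,\dots$ it draws a number of points proportional to $n2^{-l(1+\beta/4)}$ from $\mu$, and replicates each of these $2^l$ times. Some heavy replication cannot be avoided. By (i), with Lipschitz densities the rate $1/n$ requires that a strategy be allowed at least of order $\sqrt n/\log n$ observations at a single point.

\section{Summary and concluding remarks}

In robust design for a mean response, replicates can be dispensed with. For a quantile response under unknown heteroscedasticity, their number determines the attainable bias. The uniform distribution of design points recommended by Kong and Wiens remains optimal in the all-bias regime, now against every competing design and estimate with the same limit on replication. The preference for as many distinct points as possible does not carry over to our larger problem. Nor, for model errors of fixed size, does the preference for equal weights.

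These results have three limitations. First, the least favourable states vary rapidly in $\x$. If $G_{\x}$ is known to vary smoothly, then nearby points can stand in for replicates. Second, for $k\ge2$ our lower bounds are not claimed for the narrower model with i.i.d.\ errors. Third, when bias and variance are comparable Theorem \ref{thm:cheb} gives only bounds, and its variance constant $C$ grows as $h$ decreases. We have not found the exact minimax loss in that case.

\appendix
\section*{Appendix: Derivations}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

Constants $c$, $C$, and those implied by $O(\cdot)$, do not depend on $n$ or on the state.

\pf{Proof of Lemma \ref{lem:two}} Truncating $\hat q$ to $[-B,B]$ cannot increase the loss, so assume $|\hat q|\le B$. Write $m_j=m(\pi_j)$ and $s_j=s(\pi_j)$.

In \textit{ideal experiment} $j$, each new design point receives an independent $G\sim\pi_j$, which generates all responses at that point. The record of this experiment is a function of the external randomization and of $N$ independent vectors from $M_k(\pi_j)$. The two laws of the record therefore have a common part of mass at least $1-v$. Let $r_j^2$ be the expectation of $\|\hat q-m_j\|^2$ in ideal experiment $j$. Minkowski's inequality on the common part gives $r_0+r_1\ge\sqrt{1-v}\,|m_0-m_1|$.

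Partition $\chi$ into finitely many cells of diameter less than $w$. Form a random state by giving each cell an independent $G\sim\pi_j$. Drawing these when the cells are first visited, we couple this experiment with the ideal one. The records agree unless the ideal design contains two distinct points less than $w$ apart. The ideal design is finite and its law is free of $w$, so this event has probability $o(1)$ as $w\to0$.

Given the record, the distributions on the unvisited cells still have law $\pi_j$. The visited cells have total measure $o(1)$, uniformly. The conditional expected loss is thus at least $\|\hat q-m_j\|^2+s_j^2-o(1)$, and the average of \textsc{imse} over the random state is at least $r_j^2+s_j^2-o(1)$.

Since the model contains the constants, $\|\delta\|^2\le\|q-m_j\|^2$. The right side has mean $s_j^2$ and variance $o(1)$. As $\imse\le4B^2$, discarding the states with $\|\delta\|^2>s_j^2+\zeta$ changes the average by $o(1)$. For small $w$, one of the remaining states has the required properties.\done

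\pf{Proof of Theorem \ref{thm:cheb}(i)} We construct two populations with the same $M_k$.

Choose positive Lipschitz densities $g_a,g_b$ with $\tau$-quantile zero, equal to $a$ and $b$ respectively on an interval $[-w,w]$. Let $L_0$ bound their Lipschitz constants, and define $g_\lambda$ for $a\le\lambda\le b$ by linear interpolation. Let $\phi$ be Lipschitz, compactly supported and zero on $[-w,w]$, with $\int_{-\infty}^0\phi=-1$ and $\int_0^\infty\phi=1$. For small $|z|$,
\begin{equation}
g_{\lambda,z}=g_\lambda+\lambda z\phi\label{family}
\end{equation}
is a density whose distribution function is $\tau+\lambda(y-z)$ on $[-w,w]$. Its quantile is $z$, its value there is $\lambda$, and it belongs to $\cH$. Since (\ref{family}) is affine in $(\lambda,\lambda z)$, its $k$-fold product is a linear combination of the monomials $\lambda^iz^j$ with $0\le j\le i\le k$.

For $l=0,\dots,k$ put
\[
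\lambda_l=\frac{a+b}2-\frac{b-a}2\cos\frac{l\pi}k,\qquad c_l=\prod_{i\ne l}\frac{\lambda_i}{\lambda_i-\lambda_l}.
\]
Then $c_l$ has sign $(-1)^l$, and $V(0)=\sum_lc_lV(\lambda_l)$ for every polynomial $V$ of degree at most $k$. The polynomial (\ref{P}) equals $(-1)^l\epsilon_k$ at $\lambda_l$, whence $\epsilon_k\sum_l|c_l|=1$. Let $(\Lambda,S)$ equal $(\lambda_l,(-1)^l)$ with probability $\epsilon_k|c_l|$. Taking $V(\lambda)=\lambda^i$ gives
\begin{equation}
ES=\epsilon_k,\qquad E[S\Lambda^i]=0\quad(1\le i\le k).\label{orth}
\end{equation}

To remove the higher odd powers of $z$, solve the Vandermonde system
\[
\sum_{i=1}^kw_i\,i^j=-M^{-j},\qquad j=3,5,\dots,2k+1 .
\]
As $M\to\infty$ the solution is $O(M^{-3})$. Place unit mass at $1$ and mass $|w_i|$ at $\mathrm{sign}(w_i)\,iM$, and normalize. A variable $Z$ with this law is bounded and has $EZ^j=0$ for odd $j$ with $3\le j\le k$. Both $EZ$ and $EZ^2$ tend to one as $M\to\infty$. Take $Z$ independent of $(\Lambda,S)$.

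Let $\pi_0,\pi_1$ be the laws of (\ref{family}) with $\lambda=\Lambda$ and $z=\pm uSZ$, for small $u>0$. By (\ref{orth}) and the choice of $Z$, $E[\lambda^iz^j]=0$ for all odd $j\le i\le k$. The moments with $j$ even are the same under both signs. Hence $M_k(\pi_0)=M_k(\pi_1)$, while
\[
m(\pi_0)=-m(\pi_1)=u\epsilon_kEZ,\qquad s^2(\pi_0)=s^2(\pi_1)=u^2\{EZ^2-\epsilon_k^2(EZ)^2\}.
\]
In Lemma \ref{lem:two} we have $v=0$, so one of the $r_j$ is at least $|m(\pi_0)|$. Letting $s(\pi_0)$ increase to $\rho$, we obtain, for fixed $M$, all small $\rho$ and all $n$,
\[
\mathcal R_{n,k}(\rho)\ge\rho^2\,\frac{EZ^2}{EZ^2-\epsilon_k^2(EZ)^2}.
\]
As $M\to\infty$ the ratio tends to $1/(1-\epsilon_k^2)=\coth^2(k\alpha)$.\done

\pf{Proof of Theorem \ref{thm:cheb}(ii)} Write $\rho=\|\delta\|$, $\bPsi=E\bPsi_n$ and $Z_n=\sup_{\bt}|\bPsi_n(\bt)-\bPsi(\bt)|$. Over a uniformly bounded VC-subgraph class, the supremum of the centred mean of $N$ i.i.d.\ observations has mean square at most $C/N$, with $C$ depending only on the bound and the VC index (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Each coordinate of a summand of $\bPsi_n$ is a fixed linear combination of terms of the following form: a regressor times the indicator of an intersection of at most $2k-1$ half-spaces in $(\f(\x),y_1,\dots,y_k)$. These form such classes, so for fixed $h$
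\begin{equation}
EZ_n^2\le C/n.\label{Zn}
\end{equation}

Put $u=\f'(\x)\bt$, $d=q(\x)-u$ and $\lambda=g_{\x}(q(\x))$. Let $\bar g$ be the average of $g_{\x}$ over $[u-h,u+h]$. By the independence of the replicates,
\[
\bPsi(\bt)=\int\f\,\{\tau-G_{\x}(u)\}P(\bar g)\,d\mu .
\]
Densities in $\cH$ are bounded by $\sqrt L$. Also $|\tau-G_{\x}(u)-\lambda d|\le Ld^2/2$ and $|\bar g-\lambda|\le L(h+|d|)$. For all $d$, and with a constant free of $h$, it follows that
\[
\{\tau-G_{\x}(u)\}P(\bar g)=\lambda P(\lambda)\,d+O(h|d|+d^2).
\]
Now $\int\f d\,d\mu=\bth-\bt$ and $\|d\|^2=|\bt-\bth|^2+\rho^2$. Bessel's inequality and (\ref{P}) give
\[
|\bt+\bPsi(\bt)-\bth|\le(\epsilon_k+Ch+C\|d\|)\,\|d\| .
\]
Fix $\epsilon\in(\epsilon_k,1)$ and let $\varphi(e)=\epsilon\sqrt{e^2+\rho^2}$. For all sufficiently small $h$ and $c$,
\begin{equation}
|\bt+\bPsi_n(\bt)-\bth|\le\varphi(|\bt-\bth|)+Z_n\quad\text{if }|\bt-\bth|\le c\text{ and }\rho\le c.\label{contract}
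\end{equation}
The function $\varphi$ is increasing and $\epsilon$-Lipschitz. Its fixed point is $\gamma\rho$, where $\gamma=\epsilon/\sqrt{1-\epsilon^2}$. Hence
\begin{equation}
(\varphi(e)-\gamma\rho)^+\le\epsilon\,(e-\gamma\rho)^+.\label{phi}
\end{equation}
Put $c'=(1-\epsilon)c/2$, suppose that $\rho\le c'$, and let $e_j=|\bt_j-\bth|$. On the event $Z_n\le c'$ we have $\varphi(c)+Z_n<c$. By (\ref{Zn}) this event has probability $1-O(1/n)$.

Suppose first that $k=1$. Then $-\bPsi_n(\bt)$ is a positive multiple of a subgradient of the convex function minimized by $\bt_0$. For $\bt$ strictly between $\bth$ and $\bt_0$ this gives $(\bt-\bth)'\bPsi_n(\bt)\ge0$, and so $|\bt-\bth|\le|\bt+\bPsi_n(\bt)-\bth|$. Let $Z_n\le c'$. If $e_0>c$, then taking $|\bt-\bth|=c$ contradicts (\ref{contract}). Thus $e_0\le c$, and letting $\bt\to\bt_0$ gives $e_0\le\varphi(e_0)+Z_n$. By (\ref{phi}),
\[
e_0\le\gamma\rho+Z_n/(1-\epsilon).
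\]
This argument also shows that, for any given $c>0$, $\Pr(e_0>c)=O(1/n)$ once $\rho$ is small enough.

Now let $k\ge2$. By the last remark, applied to the first replicates, the event $\{e_0\le c,\ Z_n\le c'\}$ has probability $1-O(1/n)$ when $\rho_0$ is small. The projection in (\ref{iter}) does not increase the distance to $\bth$. On this event, (\ref{contract}) gives by induction that $e_{j+1}\le\varphi(e_j)+Z_n\le c$ for all $j$. By (\ref{phi}),
\[
e_n\le\gamma\rho+Z_n/(1-\epsilon)+c\,\epsilon^n .
\]

In both cases $|\hat{\bth}-\bth|\le2B$ on the exceptional event. By (\ref{Zn}), $E|\hat{\bth}-\bth|^2\le(1+\zeta')\gamma^2\rho^2+C/n$ for any $\zeta'>0$, with $C$ depending on $\zeta'$. As $\epsilon\downarrow\epsilon_k$ we have $1+\gamma^2\to\coth^2(k\alpha)$, which proves (ii). Parts (i) and (ii) give (\ref{law}).\done

\pf{Proof of Proposition \ref{prop:ls}} Let $G$ have $G(0)=\tau$ and a smooth positive density $g$, equal to one near zero and proportional to $e^{-|y|}$ in the tails. With $R=b/a$ and an integer $J$, put
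\[
\xi(y)=a\{g(y)-g(Ry)\},\qquad H(y)=\sum_{j=0}^{J-1}(-R)^{-j}\xi(R^jy).
\]
Then $H(y)+R^{-1}H(Ry)-\xi(y)=-(-R)^{-J}\xi(R^Jy)$. The function $H$ vanishes near zero and at $\pm\infty$, and each of its derivatives is $O(g)$. For small $|u|$, therefore, $G+uH$ is a distribution with quantile zero and a smooth positive density equal to one there.

Take $(\Lambda,S)$ as in (\ref{orth}) with $k=1$. It equals $(a,1)$ with probability $b/(a+b)$ and $(b,-1)$ otherwise. Let $\pi_u$ be the law of the random distribution function $(G+uH)(\Lambda(y-uS))$. States with values in its support have the required location/scale form, and lie in $\cH$ for large $L$ and small $|u|$.

Let $F_u$ be the distribution function of $M_1(\pi_u)$. The identity above gives
\[
\frac{\partial F_u(y)}{\partial u}\Big|_{u=0}=-\frac b{a+b}\,(-R)^{-J}\xi(R^Jay).
\]
Hence $|F_u'(y)-F_{-u}'(y)|\le C|u|\,g(R^Jay)+C_Ju^2g(ay)$, where only $C_J$ depends on $J$. Also $F'_{\pm u}(y)\ge c\,g(ay)$ for small $|u|$, and $g(R^Jay)\le Cg(ay)$. The chi-squared divergence between $F_u$ and $F_{-u}$ is thus at most $Cu^2R^{-J}+C_Ju^4$.

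Choose $u$ so that $s^2(\pi_{\pm u})=u^2(1-\epsilon_1^2)=\eta_1^2/n$, where $\eta_1<\eta$. Apply Lemma \ref{lem:two} to $\pi_u$ and $\pi_{-u}$, with $N=n$. It gives $\sup\imse\ge u^2(1-v\epsilon_1^2)$. The bound on the divergence shows that $\limsup_nv\to0$ as $J\to\infty$. Let $J\to\infty$ and $\eta_1\uparrow\eta$, and note that $1/(1-\epsilon_1^2)=(a+b)^2/(4ab)$.\done

\pf{Proof of Theorem \ref{thm:general}} Suppose that the constant $C$ is attainable and that $M_k(\pi_0)=M_k(\pi_1)$. Lemma \ref{lem:two} gives $r_j^2\le(C-1)s^2(\pi_j)+o(1)$. Thus (\ref{gamma}) holds with $\gamma=\sqrt{C-1}$, and $\mathcal C_k\ge1+\gamma_k^2$.

Conversely, let $\gamma=\gamma_k$ be finite and fix $\zeta\in(0,1)$. Take continuous functions $\phi_i$ on $\mathbb R^k$, bounded by one, which determine probability measures. Put
\[
D(M,M')=\sum_{i\ge1}2^{-i}\Bigl|\int\phi_i\,d(M-M')\Bigr| .
\]
The probability measures on $\cG$ form a weakly compact set. On it $m$, $s$ and $M_k$ are continuous, since a unique quantile is weakly continuous. By compactness and (\ref{gamma}), there is $w>0$ such that
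\[
D(M_k(\pi),M_k(\pi'))\le2w\ \Longrightarrow\ |m(\pi)-m(\pi')|\le\gamma\{s(\pi)+s(\pi')\}+2\zeta .
\]

Let $\hat M$ be the empirical law of $N$ independent vectors from $M_k(\pi)$. The intervals $m(\pi')\pm\{\gamma s(\pi')+\zeta\}$, for $\pi'$ with $D(M_k(\pi'),\hat M)\le w$, meet in pairs. The supremum of their left endpoints therefore lies in all of them. Let $\hat m$ be this supremum truncated to $[-B,B]$, or zero if there is no such $\pi'$. Since $ED(M_k(\pi),\hat M)\le N^{-1/2}$,
\begin{equation}
E\{\hat m-m(\pi)\}^2\le\{\gamma s(\pi)+\zeta\}^2+4B^2/(w\sqrt N).\label{cell}
\end{equation}

Partition $\chi$, up to a null set, into finitely many cells of positive measure on which $\f$ varies by at most $\zeta$. Divide the budget equally among the cells. In each, draw points from $\mu$ restricted to the cell, replicate them $k$ times and compute $\hat m$. Then (\ref{cell}) applies, with $\pi$ the law of $G_{\x}$ on that cell.

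Let $\tilde q$ be the step function formed by these estimates, and $\bar q$ that formed by the cell averages of $q$. Then $\|q-\bar q\|\le\|\delta\|+B\zeta$. Summing (\ref{cell}) over the cells gives
\[
E\|\tilde q-\bar q\|^2\le(\gamma\|q-\bar q\|+\zeta)^2+o(1).
\]
The estimate $\hat{\bth}=\int\f\tilde q\,d\mu$ satisfies $|\hat{\bth}-\bth|\le\|\tilde q-\bar q\|+2B\zeta$. Hence $\imse\le(1+\gamma^2)\|\delta\|^2+O(\zeta)+o(1)$, uniformly over states. Let $\zeta\to0$ sufficiently slowly with $n$.\done

\medskip
In the remaining proofs the constants are also free of $k$. For $G\in\cG_\beta$ with $\beta>0$, the inverse $Q=G^{-1}$ has derivative $Q'=1/g(Q)$, which is bounded and $\beta$-H\"older, uniformly in $G$. For odd $\nu$ we use the polynomial
\[
K_\nu(x)=\{T_\nu(x)/(\nu x)\}^4,
\]
of degree $4\nu-4$. On $[-1,1]$ we have $|T_\nu(x)|=|\sin(\nu\arcsin x)|$. Thus $K_\nu(0)=1$, $0\le K_\nu(x)\le\min\{1,(\nu x)^{-4}\}$, and $K_\nu(x)\ge c$ for $|x|\le1/\nu$.

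\begin{lemma}\label{lem:pair}
Let $0\le\beta\le1$. There are $M_0>0$ and a bounded function $\phi$ with $\int\phi=0$ for which the following holds. For each integer $d\ge1$ and $0<M\le M_0$, there are densities $g_0+z\phi$ $(|z|\le M)$ in $\cG_\beta$, and two laws for $z$ with the same first $d$ moments, such that the induced populations satisfy
\[
s(\pi_j)\le CM/d,\qquad |m(\pi_0)-m(\pi_1)|\ge c\,(M/d)^{1+\beta}.
\]
\end{lemma}

\pf{Proof} The points $x_l=\sin(l\pi/(10d))$, $|l|\le5d$, are the extreme points of $T_{10d}$. By discrete orthogonality, $\sum_l(-1)^lV(x_l)=0$ for every polynomial $V$ of degree less than $10d$, where the two end terms are halved. Give $x_l$ the weight $K_{2d+1}(x_l)$, again halved at the ends. Taking $V(x)=x^iK_{2d+1}(x)$ for $0\le i\le d$ shows that the even and the odd $l$ carry the same total weight and the same first $d$ moments.

Let the two laws be those of $z=Mx_l$ under the normalized even and odd weights. The weights are $O((1+|l|)^{-4})$, and that of $x_0$ is one. Hence $Ez^2\le CM^2/d^2$ under both laws, and the first gives probability at least $c$ to $z=0$.

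Fix a smooth $\Phi$, equal to one near $\tau$, with $\Phi(0)=\Phi(1)=0$. Fix a smooth $A$, supported in $(-1,1)$, with $A(0)=1$. Put $w=Mx_1\asymp M/d$, $\phi=\Phi'$ and
\[
G_z(y)=y+z\Phi(y)+c_0w^{1+\beta}A((y-\tau)/w).
\]
If $c_0$ and $M_0$ are small, these distributions belong to $\cG_\beta$. For $w\le|z|\le M$ we have $q(G_z)=\tau-z$, whereas $|q(G_0)-\tau|\asymp w^{1+\beta}$. Every nonzero support point has $|z|\ge w$, and the two laws of $z$ have equal means. Both bounds follow.\done

\pf{Proof of Theorem \ref{thm:order}} We bound $\gamma_k$ and apply Theorem \ref{thm:general}. Lemma \ref{lem:pair}, with $d=k$ and $M=M_0$, gives $M_k(\pi_0)=M_k(\pi_1)$ and hence $\gamma_k\ge ck^{-\beta}$.

For the upper bounds, note that all quantiles lie in $\mathcal I=[\tau/b,\,1-(1-\tau)/b]$. Suppose that $U(t,G)$ is continuous in $t$, that $\int U(t,G)\,\pi(dG)$ depends on $\pi$ only through $M_k(\pi)$, and that for some $\epsilon<1$
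\begin{equation}
|U(t,G)-(q(G)-t)|\le\epsilon\,|q(G)-t|\qquad(t\in\mathcal I).\label{score}
\end{equation}
The integral is nonnegative at the left end of $\mathcal I$ and nonpositive at the right end. It thus has a zero $t$, common to all $\pi$ with the given $M_k$. At this zero, $|m(\pi)-t|\le\epsilon\{s^2(\pi)+(m(\pi)-t)^2\}^{1/2}$. Therefore $\gamma_k\le\epsilon/\sqrt{1-\epsilon^2}$.

For $k=1$, the choice $U=2\{\tau-G(t)\}/(a+b)$ satisfies (\ref{score}) with $\epsilon=\epsilon_1$. This bounds $\mathcal C_1$. For equality, carry out the construction (\ref{family}) on $[0,1]$, centred at $\tau$, with $k=1$ and $Z\equiv1$. Since $a<1<b$, we can take $g_a,g_b$ with values in $[a,b]$ and equal to one on the support of $\phi$. The resulting populations lie in $\cG_\beta$ if $\beta=0$ or $L$ is large, and they give $\gamma_1\ge\epsilon_1/\sqrt{1-\epsilon_1^2}$.

Since $\gamma_k\le\gamma_1$, it remains to treat $\beta>0$ and large $k$. Let $\nu$ be the largest odd integer with $4\nu-3\le k$. Normalize $K_\nu$ to a probability density $K$ on $[-1,1]$; then $\int|x|K(x)\,dx\le C/k$. Uniformly for $u$ in any compact subinterval of $(0,1)$,
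\[
\int_0^1K(u-G(y))\,dy=\int_0^1K(u-v)Q'(v)\,dv=Q'(u)+O(k^{-\beta}).
\]
For $t\in\mathcal I$, both $G(t)$ and $\tau$ lie in the subinterval $[a\tau/b,\,1-a(1-\tau)/b]$. Define
\[
U(t,G)=\int_{G(t)}^{\tau}\int_0^1K(u-G(y))\,dy\,du .
\]
Then $U(t,G)=q(G)-t+O(k^{-\beta}|\tau-G(t)|)$, which gives (\ref{score}) with $\epsilon=Ck^{-\beta}$. Moreover $U$ is the integral over $y$ of a polynomial in $(G(t),G(y))$ of total degree at most $k$. Its mean therefore depends only on $M_k(\pi)$.\done

\pf{Proof of Theorem \ref{thm:equal}: lower bounds} By Lemma \ref{lem:two}, the excess loss is at least $\{m(\pi_0)-m(\pi_1)\}^2/8$ whenever $v\le1/2$.

Let $d=\lceil4\log n\rceil$. If $k\le d$, use Lemma \ref{lem:pair} with $k$ matching moments and $M=M_0$. Then $v=0$, and the excess loss is at least $ck^{-2(1+\beta)}\ge c(kd)^{-(1+\beta)}$.

If $k>d$, use $d$ matching moments and $M=c_1\sqrt{d/k}$. The quantity $I_0=\int\phi^2/g_0$ is bounded, so we can fix $c_1\le M_0$ with $I_0c_1^2\le e^{-2}$. The density of $M_k(\pi_j)$ relative to $g_0^{\otimes k}$ is $\sum_iE_j[z^i]\,V_i$, where $V_i$ is the $i$th elementary symmetric function of the $k$ values $\phi(y_l)/g_0(y_l)$. The $V_i$ are orthogonal, with squared norms $\binom ki I_0^i$. The squared total variation distance between the two laws is thus at most
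\[
\sum_{i>d}\binom ki I_0^iM^{2i}\le\sum_{i>d}(ekI_0M^2/i)^i\le e^{-d}\le n^{-4}.
\]
Hence $v\le1/n$, and the excess loss is again at least $c(kd)^{-(1+\beta)}$. This proves (i).

Next fix two members of $\cG_\beta$ with different quantiles. Let $\pi_0,\pi_1$ be supported on these, and give the first of them probabilities $\frac12\pm c/\sqrt N$. For small $c$ we have $v\le1/2$, even if the $N$ distributions themselves are observed. A strategy with at most $N$ distinct points therefore has excess loss at least $c/N$. Taking $N=n$ gives the lower bound in (iii). For a strategy uniform on its support, $N\le n/k$, and
\[
\max\{k/n,\ (k\log n)^{-(1+\beta)}\}\ge(n\log n)^{-(1+\beta)/(2+\beta)}
\]
gives the lower bound in (ii).\done

\pf{Proof of Theorem \ref{thm:equal}: upper bound in (ii)} From $2k$ responses at one point, with $k$ large, we construct a bounded estimate $\check q$ of $q=q(G)$ with bias $O((k\log k)^{-(1+\beta)/2})$. With $N=\lfloor n/(2k)\rfloor$ points drawn from $\mu$, the estimate $\hat{\bth}=N^{-1}\sum_i\f(\x_i)\check q_i$ then has excess loss $O(k/n+(k\log k)^{-(1+\beta)})$. Taking $k\asymp n^{1/(2+\beta)}(\log n)^{-(1+\beta)/(2+\beta)}$ gives the result.

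Let $\kappa$ be smooth, even and supported in $[-1,1]$, with $\kappa(0)=1$. Put
\[
H(v)=\frac12-\frac1\pi\int_0^1\kappa(\omega)\frac{\sin\omega v}{\omega}\,d\omega .
\]
Then $-H'$ is an even Schwartz function with integral one. Hence $H(v)-I(v<0)$ is odd (for $v\neq0$) and rapidly decreasing.

Set $\Omega^2=\frac12k\log k$ and $w=k^{-2/5}$. Let $\tilde q$ be the sample quantile of $k$ of the responses. From the others, $Y_1,\dots,Y_k$, form
\begin{align*}
V_\omega(y)&=\prod_{l=1}^k\Bigl[1+\frac{\mathrm i\omega}{k}\{I(Y_l\le y)-\tau\}\Bigr],\\
\hat H(y)&=\frac12-\frac1\pi\int_0^\Omega\kappa(\omega/\Omega)\frac{\mathrm{Im}\,V_\omega(y)}{\omega}\,d\omega,\qquad
\check q=\tilde q-w+\int_{\tilde q-w}^{\tilde q+w}\hat H(y)\,dy .
\end{align*}
For $0\le\omega\le\Omega$, both $|V_\omega|$ and $|\partial V_\omega/\partial\omega|$ are at most $e^{\Omega^2/(2k)}=k^{1/4}$. Thus $|\mathrm{Im}\,V_\omega|\le k^{1/4}\min(1,\omega)$. It follows that $\hat H=O(k^{1/4}\log k)$, and that $\check q$ is bounded.

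By Hoeffding's inequality, $|\tilde q-q|\le w/2$ except with probability $O(\exp(-ck^{1/5}))$. Condition on such a $\tilde q$. On the range of integration $v=G(y)-\tau$ is $O(w)$, and
\[
EV_\omega(y)=(1+\mathrm i\omega v/k)^k=e^{\mathrm i\omega v}+O(\omega^2w^2/k).
\]
Therefore $E\hat H(y)=H(\Omega v)+O(w^2\log k)$, and the conditional bias of $\check q$ is
\[
\int\{H(\Omega v)-I(v<0)\}\,Q'(\tau+v)\,dv+O(w^3\log k).
\]
The integral is over an interval containing $[-aw/2,aw/2]$. Replacing $Q'(\tau+v)$ by $Q'(\tau)$ changes it by $O(\Omega^{-1-\beta})$. What remains is smaller than any power of $1/k$, by oddness and because $\Omega w\ge k^{1/10}$. Finally $w^3\log k=o(\Omega^{-2})$. The bias is thus $O(\Omega^{-1-\beta})$, as required.\done

\pf{Proof of Theorem \ref{thm:equal}: upper bound in (iii)} The sample quantile of $j$ responses from $G$ is $\tilde q_j=Q(U_j)$. Here $U_j$ is the order statistic of rank $\lceil j\tau\rceil$ in a uniform sample with empirical distribution function $F_j$. The beta distribution gives $EU_j=\tau+O(1/j)$ and $E(U_j-\tau)^4=O(j^{-2})$. The Bahadur remainder satisfies $E\{U_j+F_j(\tau)-2\tau\}^2=O(j^{-3/2})$ (Duttweiler 1973). Expanding $Q$ about $\tau$ gives $E\tilde q_j=q+O(j^{-(1+\beta)/2})$ and
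\[
\tilde q_j=q+Q'(\tau)\{\tau-F_j(\tau)\}+R_j,\qquad ER_j^2=O(j^{-3/2}+j^{-1-\beta})=O(j^{-1-\beta/2}).
\]

At a point with $2^l$ responses, $l\ge1$, let $\Delta$ be their sample quantile minus the average of the sample quantiles of the two halves. For $l=0$ let $\Delta$ be the single response. For $l\ge1$ the constant and linear terms cancel, so in all cases $E\Delta^2\le C2^{-l(1+\beta/2)}$.

Put $N_l=\lfloor cn2^{-l(1+\beta/4)}\rfloor$, with $c$ so small that $\sum_lN_l2^l\le n$. We may assume that $n$ is large. Let $l_*$ be the last $l$ with $N_l\ge1$. For each $l\le l_*$, draw $N_l$ independent points $\x_{li}$ from $\mu$ and make $2^l$ observations at each. Set
\[
\hat{\bth}=\sum_{l=0}^{l_*}\frac1{N_l}\sum_{i=1}^{N_l}\f(\x_{li})\Delta_{li}.
\]
The total variance is at most $Cn^{-1}\sum_l2^{-l\beta/4}=O(1/n)$. The expectation telescopes to $\int\f\,E\tilde q_{2^{l_*}}\,d\mu$, so the squared bias is $O(2^{-l_*(1+\beta)})$. This too is $O(1/n)$, since $2^{l_*(1+\beta/4)}\asymp n$.\done

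\section*{References}

\begin{description}
\item Angrist, J., Chernozhukov, V., and Fern\'andez-Val, I. (2006), ``Quantile Regression Under Misspecification, With an Application to the U.S. Wage Structure,'' \textit{Econometrica}, 74, 539-563.

\item Azriel, D. (2021), ``Optimal Minimax Random Designs for Weighted Least Squares Estimators,'' arXiv:2112.14178.

\item Belloni, A., Chernozhukov, V., Chetverikov, D., and Fern\'andez-Val, I. (2019), ``Conditional Quantile Processes Based on Series or Many Regressors,'' \textit{Journal of Econometrics}, 213, 4-29.

\item Blanchet, J. H., Glynn, P. W., and Pei, Y. (2019), ``Unbiased Multilevel Monte Carlo: Stochastic Optimization, Steady-State Simulation, Quantiles, and Other Applications,'' arXiv:1904.09929.

\item Box, G. E. P., and Draper, N. R. (1959), ``A Basis for the Selection of a Response Surface Design,'' \textit{Journal of the American Statistical Association}, 54, 622-654.

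\item Chamberlain, G. (1994), ``Quantile Regression, Censoring, and the Structure of Wages,'' in \textit{Advances in Econometrics: Sixth World Congress}, Vol.\ 1, ed.\ C. A. Sims, Cambridge University Press.

\item Davezies, L., D'Haultf{\oe}uille, X., and Laage, L. (2021), ``Identification and Estimation of Average Marginal Effects in Fixed Effects Logit Models,'' arXiv:2105.00879.

\item Derezi\'nski, M., Clarkson, K. L., Mahoney, M. W., and Warmuth, M. K. (2019), ``Minimax Experimental Design: Bridging the Gap Between Statistical and Worst-Case Approaches to Least Squares Regression,'' arXiv:1902.00995.

\item Dette, H., and Trampisch, M. (2012), ``Optimal Designs for Quantile Regression Models,'' \textit{Journal of the American Statistical Association}, 107, 1140-1151.

\item Duttweiler, D. L. (1973), ``The Mean-Square Error of Bahadur's Order-Statistic Approximation,'' \textit{Annals of Statistics}, 1, 446-453.

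\item Frongillo, R., Mehta, N. A., Morgan, T., and Waggoner, B. (2018), ``Multi-Observation Regression,'' arXiv:1802.09680.

\item Giles, M. B. (2008), ``Multilevel Monte Carlo Path Simulation,'' \textit{Operations Research}, 56, 607-617.

\item Golub, G. H., and Varga, R. S. (1961), ``Chebyshev Semi-Iterative Methods, Successive Overrelaxation Iterative Methods, and Second Order Richardson Iterative Methods,'' \textit{Numerische Mathematik}, 3, 147-168.

\item Hu, R., and Wiens, D. P. (2026), ``Minimax Robust Designs for M-Estimated Models,'' arXiv:2604.21998.

\item Huber, P. J. (1975), ``Robustness and Designs,'' in \textit{A Survey of Statistical Design and Linear Models}, ed.\ J. N. Srivastava, Amsterdam: North Holland, pp.\ 287-303.

\item Koenker, R. (2005), \textit{Quantile Regression}, Cambridge University Press.

\item Koenker, R., and Bassett, G. (1978), ``Regression Quantiles,'' \textit{Econometrica}, 46, 33-50.

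\item Kong, L., and Wiens, D. P. (2015), ``Model-Robust Designs for Quantile Regression,'' \textit{Journal of the American Statistical Association}, 110, 233-245.

\item Liu, Y. (2027), ``Replication Counts for Estimating a Distribution of Means,'' arXiv:2612.50815.

\item van der Vaart, A. W., and Wellner, J. A. (1996), \textit{Weak Convergence and Empirical Processes}, New York: Springer.

\item Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019), ``Maximum Likelihood Estimation for Learning Populations of Parameters,'' \textit{Proceedings of the 36th International Conference on Machine Learning}.

\item Waite, T. W., and Woods, D. C. (2022), ``Minimax Efficient Random Experimental Design Strategies With Application to Model-Robust Design for Prediction,'' \textit{Journal of the American Statistical Association}, 117, 1452-1465.

\item Wiens, D. P. (1992), ``Minimax Designs for Approximately Linear Regression,'' \textit{Journal of Statistical Planning and Inference}, 31, 353-371.

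\item -------- (2024), ``Jittering and Clustering: Strategies for the Construction of Robust Designs,'' arXiv:2309.08538.

\item Wu, Y., and Yang, P. (2019), ``Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen,'' \textit{Annals of Statistics}, 47, 857-883.
\end{description}

\end{document}
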